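\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\Alt}{\mathbf{Alt}}
\newcommand{\NN}{\mathbf{NEXP}^{\mathbf{NP}}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\un}{\mathbin{\mathsf{U}}}
\newcommand{\bet}{\mathtt{bet}}
\newcommand{\code}[1]{\langle #1\rangle}
\title{About the undecidability of unification with constants\\ in linear temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A formula built from variables and constants is unifiable in a logic if its variables can be replaced, its constants staying fixed, so that the result belongs to the logic.
Balbiani, Gencer, Rostamigiv and Tinchev asked whether this property is decidable for $\LTL$, the logic of ``next'' and ``until'' over $\N$, and for its next fragment $\Alt_1+\lozenge\top$.
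In this paper, we prove that it is undecidable for $\LTL$, already for formulas with one variable and one constant.
It is also undecidable for the until fragment, with one variable and two constants.
For $\Alt_1+\lozenge\top$ and $\Alt_1$, with no bound on the numbers of variables and constants, we prove that it is $\NN$-complete.
\end{abstract}

\section{Introduction}

A unifier of a formula in a propositional logic is a substitution that sends the formula into the logic.
In elementary unification, the substitution may act on every atom.
In unification with constants, some atoms must be left unchanged.
One then asks whether an equation with coefficients has a solution expressible in the logic.

Unification is tied to admissibility: in a consistent logic, $\varphi$ has no unifier exactly when the rule $\frac{\varphi}{\bot}$ is admissible.
With constants, both problems are decidable in the usual transitive modal logics~\cite{Rybakov97}, and their complexity is known~\cite{Jerabek}.
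Unification is undecidable in $\mathbf{K}$ with the universal modality~\cite{WZ} and, by a recent result of Pawlowski~\cite{Pawlowski}, in $\mathbf{K}$ itself.
Both proofs store a computation in a branching frame.

Over deterministic frames, the known results point towards decidability.
Without constants, unification and admissibility are decidable in $\LTL$~\cite{Rybakov08}, and every unifiable formula has a most general unifier~\cite{BR}.\footnote{Throughout, $\LTL$ is interpreted over $\N$ and has no past operators.}
Elementary unification in $\Alt_1$ is in $\mathbf{PSPACE}$~\cite{BT}.
After proving that $\Alt_1+\square^d\bot$ is unitary, Balbiani, Gencer, Rostamigiv and Tinchev asked about the computability of unification with constants in $\LTL$ and in $\Alt_1+\lozenge\top$~\cite[Question~8]{BGRT}.
For the second logic, decidability has since been announced by van Gool, in joint work with Marti and Sweering~\cite{vG}.
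For recent progress on logics of bounded depth, see~\cite{Lukashov}.

In this paper, we prove that \emph{unification with constants in $\LTL$ is undecidable}, already with one variable and one constant (Proposition~\ref{main}).
The same holds in the until fragment with one variable and two constants.
It follows that in $\LTL$, admissibility with constants is undecidable, and so is the relation ``more general than'' between constant-free substitutions (Proposition~\ref{consequences}).
We also prove that in $\Alt_1+\lozenge\top$ and in $\Alt_1$, unification with arbitrarily many variables and constants is $\NN$-complete (Proposition~\ref{alt}).

For undecidability, we work with inclusions between languages, built with union and one-sided concatenation.
Solvability of such systems is decidable over finite languages~\cite{BN} and over regular languages~\cite{BK}.
Unifiers in $\LTL$ correspond to \emph{star-free} solutions.
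The central step shows that, over star-free languages, $2^n$ unknowns can be traded for $O(n)$ unknowns.
It rests on two facts.
A counter-free automaton cannot count modulo~$2$.
Yet it can do so for as long as it keeps guessing the next letter wrongly.

The passage from such a compression to undecidability is the recursive compression method, used for tilings in~\cite{DRS} and for nonlocal games in~\cite{JNVWY}, and isolated in~\cite{MNY}.
The idea of exhausting a finite supply of runs is taken from population control~\cite{BDGGG}.

\section{Preliminaries}

In this section, we collect what we need about languages.
Let $\Sigma=\{0,1\}$ and let $\varepsilon$ be the empty word.
A language is \emph{star-free} if it is obtained from finite languages by Boolean operations and concatenation.
By the theorems of Sch\"utzenberger and of McNaughton and Papert (see~\cite{DG}), the following are equivalent:
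\begin{itemize}
\item $L$ is star-free;
\item $L$ is definable in first-order logic with the order on positions;
\item $L$ is regular and \emph{aperiodic}: for some $m$ and all words $u,v,w$, we have $uv^mw\in L$ iff $uv^{m+1}w\in L$.
\end{itemize}
Hence star-freeness does not depend on the ambient alphabet.
It is preserved by reversal, by inverse morphisms, and by the quotients $Z^{-1}L=\{r: zr\in L\text{ for some }z\in Z\}$, where $Z$ is arbitrary.

A \emph{code} is a morphism $h:\Delta^*\to\Sigma^*$ that sends the letters to distinct words of one length $\ell\geq1$, called codewords, such that every occurrence of a codeword in a word $h(w)$ is preceded by a multiple of $\ell$ letters.
For a function $\kappa:\Gamma^+\to\Delta\cup\{\varepsilon\}$, let
$\hat\kappa(a_1\cdots a_s)=\kappa(a_1)\kappa(a_1a_2)\cdots\kappa(a_1\cdots a_s)$.

\begin{lemma}\label{closure}
Let $L\subseteq\Delta^*$ be star-free.
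If $h$ is a code, then $h(L)$ is star-free.
If all fibres of $\kappa$ are star-free, then $\hat\kappa^{-1}(L)$ is star-free.
\end{lemma}

Automata are finite, deterministic and complete, and $q\cdot w$ is the state reached from $q$ by reading $w$.
An automaton is \emph{counter-free} if for some $m$, $q\cdot v^m=q\cdot v^{m+1}$ for all $q$ and $v$.
The languages $\{w:q\cdot w=q'\}$ are then star-free.
The next result will be used in Section~\ref{sec:sharp}.

\begin{proposition}\label{betting}
For every finite nonempty alphabet $J$, there are a counter-free automaton over $J$, with set of states $Q$, and functions $\bet:Q\to J$ and $y:Q\to\mathbb{Z}_2$ such that $y(q\cdot j)=y(q)+1$ whenever $j\neq\bet(q)$.
\end{proposition}

This proposition and all lemmas are proved in the Appendix.

\section{Syntax}

The \emph{atoms} are divided into countably many \emph{variables} ($x$, $x_1$, etc.) and countably many \emph{constants} ($p$, $q$, etc.).
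Formulas are given by
\[
\varphi::=x\mid p\mid\bot\mid\neg\varphi\mid(\varphi\vee\varphi)\mid\nx\varphi\mid(\varphi\un\varphi).
\]
We use the other Boolean connectives as abbreviations, together with $\mathsf{F}\varphi=\top\un\varphi$, $\mathsf{G}\varphi=\neg\mathsf{F}\neg\varphi$, $\varphi^1=\varphi$ and $\varphi^0=\neg\varphi$.
In the \emph{until fragment}, $\nx$ does not occur.
In the \emph{next fragment}, $\un$ does not occur; there we write $\square$ for $\nx$ and $\lozenge$ for $\neg\square\neg$.

\section{Semantics}\label{sec:semantics}

A \emph{model} is an infinite word $\xi=\xi_0\xi_1\cdots$ of valuations of the atoms.
The formula $\nx\varphi$ holds at $i$ if $\varphi$ holds at $i+1$.
The formula $\varphi\un\psi$ holds at $i$ if $\psi$ holds at some $j\geq i$ and $\varphi$ holds at $i,\ldots,j-1$.
We write $\xi\models\varphi$ if $\varphi$ holds at $0$.
The logic $\LTL$ consists of the formulas true in all models, and it is decidable~\cite{SC}.
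Its until fragment is denoted $\LTL_{\un}$.
The next result is classical, its first part being Kamp's theorem; see~\cite{DG}.

\begin{proposition}\label{kamp}
Over finitely many atoms, every first-order definable set of models is defined by a formula, which can be computed.
For every formula $\varphi$, there is $m$ such that $uv^m\xi\models\varphi$ iff $uv^{m+1}\xi\models\varphi$, for all finite words $u,v$ and all models $\xi$.
\end{proposition}

The logic $\Alt_1$ is the normal modal logic axiomatized by $\lozenge\varphi\to\square\varphi$.
As is well known, it is determined by the finite chains $s\to s-1\to\cdots\to1$, and $\Alt_1+\lozenge\top$ is the next fragment of $\LTL$.

\section{Unification}

Let $\mathbf{L}$ be one of these four logics.
A \emph{substitution} replaces variables by formulas of the language of $\mathbf{L}$ and fixes the constants.
It is a \emph{unifier} of $\varphi$ if it sends $\varphi$ into $\mathbf{L}$.
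If $\varphi$ has a unifier, then it has one whose values contain no atoms other than the constants of $\varphi$: replace all other atoms by $\bot$.
Since $\mathbf{L}$ is decidable, the set of unifiable formulas is recursively enumerable (r.e.).

A rule $\frac{\varphi}{\psi}$ is \emph{admissible} if every unifier of $\varphi$ is a unifier of $\psi$.
For substitutions $\sigma,\tau$ on $x_1,\ldots,x_n$, we say that $\sigma$ is \emph{more general} than $\tau$ if for some substitution $\upsilon$, all formulas $\upsilon(\sigma(x_i))\leftrightarrow\tau(x_i)$ are in $\mathbf{L}$.

\section{About systems of inclusions}\label{sec:systems}

A \emph{term} over an alphabet $\Gamma$ is an expression $XF$, where $X$ is an unknown and $F\subseteq\Gamma^\ell$ for some $\ell\geq0$.
We call $F$ its \emph{coefficient}.
We write $Xu$ for $X\{u\}$ and $X$ for $X\varepsilon$.
A \emph{system} is a finite set of inclusions $t\subseteq t_1\cup\cdots\cup t_k$ between terms, with $k\geq1$.
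One unknown, $I$, is distinguished.
A \emph{solution} assigns a \emph{star-free} language to each unknown, and $\{\varepsilon\}$ to $I$, so that all inclusions hold.
Solvability is r.e., since inclusion of regular languages is decidable.

A system over $\Sigma$ is \emph{simple} if each of its inclusions has one of the forms
\begin{itemize}
\item $Xu\subseteq Yv$, where $u,v\in\{\varepsilon,0,1\}$ and $X\neq Y$,
\item $X\subseteq Y_0\cup Y_1$, where $X\notin\{Y_0,Y_1\}$,
\end{itemize}
and no unknown is the left side of two inclusions of the second form.
Suppose that all terms of a system over $\Sigma$ have the form $Xu$ with $|u|\leq1$.
Its \emph{normalization} replaces each inclusion $t\subseteq t_1\cup\cdots\cup t_k$ by
\[
t\subseteq V_1,\qquad V_i\subseteq U_i\cup V_{i+1}\ \text{ and }\ U_i\subseteq t_i\quad(1\leq i<k),\qquad V_k\subseteq t_k,
\]
with fresh unknowns.
The result is simple, and it is solvable iff the original system is.

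\begin{proposition}\label{translation}
From a simple system $E$, one can compute a formula $\varphi_E$ with one variable $x$ and one constant $p$, which is unifiable in $\LTL$ iff $E$ is solvable.
\end{proposition}
\begin{proof}
Let the unknowns be $I,X_1,\ldots,X_k$.
We may assume that $k\geq2$ is even.
Let $\ell=k+4$ and $B(a)=0^ka011$ for $a\in\Sigma$.
This is a code, since $11$ occurs only at the ends of codewords.
Reading bits as values of $p$, define models by
\[
\code{\varepsilon}=B(0)0^\omega,\qquad\code{wa}=B(a)\code{w}.
\]
For $1\leq i\leq k$, let $\code{w}_i$ be $\code{w}$ without its first $i-1$ letters.
This word determines $i$, by its first occurrence of $11$, and hence determines $w$.
For a formula $\theta$ whose only atom is $p$, let $L_i(\theta)=\{w:\code{w}\models\nx^{i-1}\theta\}$.

Each $L_i(\theta)$ is star-free.
Indeed, the set of subformulas of $\nx^{i-1}\theta$ true in $\code{wa}$ is determined by $a$ and by the set of those true in $\code{w}$.
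So $L_i(\theta)$ is regular.
It is aperiodic by Proposition~\ref{kamp}.

Conversely, let $L_1,\ldots,L_k$ be star-free.
By Lemma~\ref{closure} and closure under reversal and quotients, $\{\code{w}_i:1\leq i\leq k,\ w\in L_i\}$ has the form $M0^\omega$, where $M$ is a star-free set of words ending with $1$.
This set is first-order definable: relativize a definition of $M$ to the positions up to the last $1$.
By Proposition~\ref{kamp}, a formula $\theta$ defines it, and then $L_i(\theta)=L_i$ for all $i$.

In the same way, compute formulas $\chi$ and $\eta$ defining $\{\code{w}:w\in\Sigma^*\}$ and $\{\code{\varepsilon}\}$.
Translate terms by
\[
[I]=\eta,\qquad[X_i]=\nx^{i-1}x,\qquad[Xa]=\neg\eta\wedge\nx^kp^a\wedge\nx^\ell[X],
\]
unions by disjunctions, and inclusions by implications.
Let $\varphi_E$ say that $\chi$ implies the conjunction of the translated inclusions.
Substitute $\theta$ for $x$ and interpret $X_i$ as $L_i(\theta)$.
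Then $\code{w}\models[t]$ iff $w\in t$.
Thus $x\mapsto\theta$ is a unifier of $\varphi_E$ iff the languages $L_i(\theta)$ solve $E$.
\end{proof}

\begin{proposition}\label{translation:until}
From a simple system $E$, one can compute a formula of the until fragment with one variable and two constants, which is unifiable in $\LTL_{\un}$ iff $E$ is solvable.
\end{proposition}
\begin{proof}
Let $\psi^\circ$ be obtained from $\psi$ by recursively replacing $\nx\alpha$ with $\bigvee_{b\in\Sigma}\bigl(q^b\wedge(q^b\un(q^{1-b}\wedge\alpha))\bigr)$.
Let
\[
\gamma=\mathsf{GF}q\wedge\mathsf{GF}\neg q\wedge\bigwedge_{a,b\in\Sigma}\mathsf{G}\bigl(p^a\wedge q^b\to p^a\un q^{1-b}\bigr).
\]
We take the formula $\gamma\to\varphi_E^\circ$.

In a model of $\gamma$, the maximal intervals on which $q$ is constant are finite, and $p$ is constant on each of them.
Contract each interval to a point.
By induction on a formula $\psi$ whose only atom is $p$, $\psi^\circ$ holds at a position iff $\psi$ holds at the corresponding point.
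Hence, if $x\mapsto\theta(p)$ unifies $\varphi_E$, then $x\mapsto\theta^\circ$ unifies $\gamma\to\varphi_E^\circ$.

Conversely, let $x\mapsto\theta(p,q)$ unify $\gamma\to\varphi_E^\circ$.
Expand each $\code{w}$ by making $q$ true exactly at the even positions.
Then $\gamma$ holds, and the replacement for $\nx$ has the meaning of $\nx$.
So the languages $L_i(\theta)$, defined with the expanded models, satisfy $E$.
Since $\ell$ is even, the expanded $\code{wa}$ is still the expanded $\code{w}$ preceded by a word depending only on $a$.
These languages are therefore star-free, as before.
\end{proof}

\section{Main result}\label{sec:main}

A simple system is written as the list of its inclusions, its unknowns being numbered in unary.
The next result is proved in Section~\ref{sec:K}.

\begin{proposition}\label{compression}
There is a polynomial-time function $K$ which maps a Turing machine $M$, an input $z$ and a number $k$ in unary to a simple system $K(M,z,k)$, and which has the following property.
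If $M$ on $z$ halts within $2^k$ steps and outputs a simple system $E$, then $K(M,z,k)$ is solvable iff $E$ is solvable.
\end{proposition}

We now apply the recursive compression argument~\cite{JNVWY,MNY}.

\begin{proposition}\label{systems}
Solvability of simple systems is r.e.-complete.
\end{proposition}
\begin{proof}
Consider the following machine $R$.
Its input $(e,M,k_0,k)$ consists of two machines and two numbers $k_0\leq k$ in unary.
\begin{enumerate}
\item Run for $k$ steps the procedure that computes the output of $e$ on $(e,M,k_0,k_0)$ and then searches exhaustively for a solution of that output.
If a solution is found, output the unsolvable system $\{I\subseteq X0\}$.
\item Otherwise, run $M$ on the empty input for $k$ steps.
If it halts, output the solvable system $\{I\subseteq X\}$.
\item Otherwise, output $K(e,(e,M,k_0,k+1),k+1)$.
\end{enumerate}
For a fixed polynomial $P$, this machine halts within $P(|e|+|M|+k)$ steps.
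Given $M$, compute $k_0$ such that $P(|R|+|M|+k)\leq2^k$ for all $k\geq k_0$.
Let $E_k$ be the output of $R$ on $(R,M,k_0,k)$.
By Proposition~\ref{compression}, if $E_k$ is produced by step~3, then $E_k$ is solvable iff $E_{k+1}$ is.
We consider two cases.

\medskip\noindent\textbf{Case: every $E_k$ is produced by step 3.}
Then $M$ does not halt.
The search of step~1 never succeeds, so $E_{k_0}$ is unsolvable.

\medskip\noindent\textbf{Case: some $E_k$ is not produced by step 3.}
Take the least such $k$.
Then $E_{k_0}$ is solvable iff $E_k$ is.
Step~1 cannot have produced $E_k$, since $E_{k_0}$ would then be solvable and $E_k$ unsolvable.
So step~2 did.
Hence $M$ halts and $E_{k_0}$ is solvable.

\medskip\noindent
Thus $M\mapsto E_{k_0}$ reduces the halting problem to solvability.
\end{proof}

We can now state the main result.

\begin{proposition}\label{main}
Unification with constants in $\LTL$ is r.e.-complete, and so undecidable, already for formulas with one variable and one constant.
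In $\LTL_{\un}$, it is r.e.-complete already for formulas with one variable and two constants.
\end{proposition}
\begin{proof}
By Propositions~\ref{translation}, \ref{translation:until} and~\ref{systems}.
\end{proof}

For $\LTL$, neither number can be lowered, by~\cite{SC} and~\cite{Rybakov08}.

\begin{proposition}\label{consequences}
In $\LTL$:
\begin{enumerate}
\item admissibility of rules with one variable and one constant is undecidable;
\item no computable function of a unifiable formula with constants bounds the size of its smallest unifier;
\item it is undecidable whether one constant-free substitution on $x_1,x_2$ is more general than another.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), consider the rules $\frac{\varphi}{\bot}$.
A bound as in (2) would make unification decidable.
For (3), given $\varphi(p,x)$, let $\sigma(x_1)=\tau(x_1)=x_1$, $\sigma(x_2)=\varphi(x_1,x_2)$ and $\tau(x_2)=\top$.
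A witness $\upsilon$ must fix $x_1$ up to equivalence.
So $\sigma$ is more general than $\tau$ iff $\varphi(x_1,\theta)\in\LTL$ for some $\theta$, that is, iff $\varphi(p,x)$ is unifiable.
\end{proof}

\section{Definition of the system $E^\sharp$ used in Section~\ref{sec:K}}\label{sec:sharp}

Let $n\geq1$.
Let $E$ be a simple system whose unknowns are the elements of $J=\{0,1\}^n$, with $I=0^n$.
We write $X[i]$ for the $i$-th bit of $X\in J$.
The \emph{challenges} of $E$ are the following triples, where $s$ ranges over $\{0,1\}$:
\begin{itemize}
\item $(Xu,s,Yv)$, for each inclusion $Xu\subseteq Yv$ of $E$;
\item $(X,s,Y_s)$, for each inclusion $X\subseteq Y_0\cup Y_1$ of $E$.
\end{itemize}
Let $C$ be the set of challenges, $\Delta=\Sigma\cup C$ and $\Gamma=\Delta\cup\{\#\}$.

The system $E^\sharp$ is over $\Gamma$.
Its unknowns are $I,T,A,D,P_0,P_1,S_0,S_1$ and $N_{i,b}$ for $1\leq i\leq n$ and $b\in\{0,1\}$.
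For $X\in J$, let $W_X$ abbreviate $\bigcup_iN_{i,1-X[i]}$.
A union on the left side stands for several inclusions.
The inclusions are
\begin{gather}
I\subseteq A,\quad A\Sigma\subseteq A,\quad D\Delta\subseteq D,\quad D\Gamma\subseteq A,\quad A\subseteq S_0\cup S_1,\label{e1}\\
A\subseteq P_0\cup P_1,\quad P_0\subseteq I\cup P_0\Delta\cup P_1\#,\quad P_1\subseteq P_1\Delta\cup P_0\#,\label{e2}\\
A\Sigma\subseteq W_I,\quad W_I\#\subseteq A\cup T\Sigma\#,\label{e3}
\end{gather}
and, for each challenge $c=(Xu,s,Yv)$,
\begin{gather}
Ac\subseteq A\cup Tvc,\quad W_Yvc\subseteq A,\label{e4}\\
S_suc\subseteq D\cup W_Xuc.\label{e5}
\end{gather}

Informally, a solution must count the letters $\#$ modulo $2$ while it stays in $A$, so it needs ways of leaving $A$.
By being outside $W_X$, it claims that the bits just read form a word of $X$.
A challenge $(Xu,s,Yv)$ lets it leave $A$ if it has claimed $Y$.
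The same challenge puts it in $D$ if it has claimed $X$ and chosen $S_s$.
Once in $D$, it cannot leave $A$ until after the next $\#$.

\begin{proposition}\label{sound}
If $E^\sharp$ is solvable, then $E$ is solvable.
\end{proposition}
\begin{proof}
Fix a solution of $E^\sharp$ and identify the unknowns with their values.
Let $Z$ be the set of words of $A$ that do not end with a letter of $\Sigma$.
Notice that $\varepsilon\in Z$.
Call $g\in\Delta^*$ \emph{harmless} if $Zg\subseteq Z$, and let $D_g=\{z\in Z:zg\in D\}$.
The empty word is harmless.
Since $D$ is regular, there are finitely many sets $D_g$.
Choose a harmless $g$ for which $D_g$ is maximal under inclusion, and put
\[
Z'=Zg\setminus D,\qquad L_X=\{r\in\Sigma^*:zr\notin W_X\text{ for some }z\in Z'\}.
\]
Then $Z'\subseteq Z$.
Each $L_X=\Sigma^*\cap(Z')^{-1}(\Gamma^*\setminus W_X)$ is star-free.

\medskip\noindent\textbf{We show that $L_I=\{\varepsilon\}$.}
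By \eqref{e1} and \eqref{e3}, $Z'\Sigma^+\subseteq W_I$, so $L_I\subseteq\{\varepsilon\}$.
By \eqref{e2} and induction on length, the number of letters $\#$ in a word of $P_b$ has the parity of $b$.
Suppose that $Zg\#\subseteq A$.
Then all words $(g\#)^m$ are in $Z$, so $(g\#)^m\in P_0$ iff $m$ is even.
This contradicts the aperiodicity of $P_0$.
Hence there is $z\in Zg$ with $z\#\notin A$.
Since $D\Gamma\subseteq A$, we have $z\in Z'$.
Since $z$ does not end with a letter of $\Sigma$, \eqref{e3} gives $z\notin W_I$.
Thus $\varepsilon\in L_I$.

\medskip\noindent\textbf{We show that the inclusions of $E$ hold.}
Consider an inclusion with left side $Xu$, and let $r\in L_X$.
Choose $z\in Z'$ with $zr\notin W_X$.
By \eqref{e1}, $zr\in S_s$ for some $s$.
Let $c=(Xu,s,Yv)$ be the challenge given by this inclusion and this $s$.
It suffices to prove that $ru\in L_Yv$.

By \eqref{e5}, $zruc\in D$.
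Together with $D\Delta\subseteq D$, this shows that $D_{gruc}$ strictly contains $D_g$.
So $gruc$ is not harmless: there is $z_1\in Zg$ with $z_1ruc\notin A$.
By \eqref{e1}, $z_1\notin D$, so $z_1\in Z'$.
Also by \eqref{e1}, $z_1ru\in A$.
The first inclusion of \eqref{e4} now shows that $z_1ru$ ends with $v$.
Since $z_1$ does not end with a letter of $\Sigma$, we can write $ru=r'v$.
The second inclusion of \eqref{e4} gives $z_1r'\notin W_Y$.
Hence $r'\in L_Y$.
\end{proof}

\begin{proposition}\label{complete}
If $E$ is solvable, then $E^\sharp$ is solvable.
\end{proposition}
\begin{proof}
Let $(L_X)_{X\in J}$ be a solution of $E$.
For $w\in\Gamma^*$, let $r(w)$ be the longest suffix of $w$ in $\Sigma^*$.
If $L\subseteq\Sigma^*$ is star-free, then so is $r^{-1}(L)=(\{\varepsilon\}\cup\Gamma^*(\Gamma\setminus\Sigma))L$.
An occurrence of a challenge $(Xu,s,Yv)$ after a prefix $w$ is \emph{true} if $r(w)\in L_Yv$.

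Cut a word after each $\#$.
This gives \emph{blocks} in $\Delta^*\#$, followed by one unfinished block in $\Delta^*$.
In each block, the first true challenge $(Xu,s,Yv)$, if there is one, is \emph{decisive}, and its \emph{winner} is $Y$.
In a finished block with no true challenge, the final $\#$ is decisive, and its winner is $I$.
No other position is decisive.
Let $\kappa(w)$ be the winner of the last position of $w$ if that position is decisive, and $\varepsilon$ otherwise.
These definitions are first-order, so the fibres of $\kappa$ are star-free.

Take the automaton over $J$ given by Proposition~\ref{betting}, fix a state $q_0$, and put
\[
q(w)=q_0\cdot\hat\kappa(w),\qquad j(w)=\bet(q(w)).
\]
By Lemma~\ref{closure}, the fibres of $q$ and $j$ are star-free.
Appending a letter of $\Sigma$ does not change $j(w)$.
Define:
\begin{itemize}
\item $T=\Gamma^*$;
\item $A$ is the set of words with no prefix $wa$, where $a\in\Gamma$, such that $\kappa(wa)=j(w)$;
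\item $D$ is the set of words of $A$ whose unfinished block contains a decisive position;
\item $P_b$ is the set of words of $A$ in which the number of letters $\#$ has the parity of $b$;
\item $N_{i,b}=\{w\in A:j(w)[i]=b\text{ or }r(w)\notin L_{j(w)}\}$;
\item $S_1$ is the set of $w\in A$ such that $E$ contains an inclusion $j(w)\subseteq Y_0\cup Y_1$ with $r(w)\notin L_{Y_0}$, and $S_0=A\setminus S_1$.
\end{itemize}
Star-freeness is clear for all of these except $P_0$ and $P_1$.
For $w\in A$, each letter of $\hat\kappa(w)$ differs from the bet of the state in which it is read.
So $y(q(w))-y(q_0)$ is the length of $\hat\kappa(w)$ modulo~$2$.
This length is the number of letters $\#$ in $w$, plus one if $w\in D$.
Hence $P_0$ and $P_1$ are Boolean combinations of $A$, $D$ and the fibres of $q$, and they are star-free too.

We check the inclusions.
Notice that $W_X\subseteq A$ and that, for $w\in A$,
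\begin{equation}\label{claim}
w\notin W_X\quad\text{iff}\quad j(w)=X\text{ and }r(w)\in L_X.
\end{equation}
A word can leave $A$ only at a decisive position, and a block has at most one such position.
This gives \eqref{e1}.
Since $A$ is closed under prefixes, \eqref{e2} holds.

The first inclusion of \eqref{e3} follows from \eqref{claim} and $L_I=\{\varepsilon\}$.
If $w\in W_I$ and $w\#\notin A$, then $j(w)=I$.
By \eqref{claim}, $r(w)\neq\varepsilon$, which gives the second inclusion.

Let $c=(Xu,s,Yv)$.
Suppose that $w\in A$ and $wc\notin A$.
Then this occurrence of $c$ is decisive and $j(w)=Y$.
So $w=w'v$ with $r(w')\in L_Y$ and $j(w')=Y$.
By \eqref{claim}, $w'\notin W_Y$.
This gives \eqref{e4}.

Finally, let $w\in S_s\setminus W_X$.
By \eqref{claim}, $j(w)=X$ and $r(w)\in L_X$.
By the definition of $S_s$ and the inclusion of $E$ from which $c$ comes, $r(wu)\in L_Yv$.
So the last letter of $wuc$ is a true challenge, and the unfinished block of $wuc$ contains a decisive position.
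If that position is the last one, its winner $Y$ differs from $j(wu)=X$, because $E$ is simple.
In all cases $wuc\in A$, and so $wuc\in D$.
This gives \eqref{e5}.
\end{proof}

\section{Definition of the function $K$ used in Section~\ref{sec:main}}\label{sec:K}

Our circuits consist of sources and binary NAND gates.
To each gate $g$, sources included, we attach unknowns $G_g^0$ and $G_g^1$.
For each NAND gate $g$ with inputs $g',g''$, the \emph{gate inclusions} are
\[
G_g^1\subseteq G_{g'}^0\cup G_{g''}^0,\qquad G_g^0\subseteq G_{g'}^1,\qquad G_g^0\subseteq G_{g''}^1.
\]
Suppose that every word of a set $\Omega\subseteq\Sigma^*$ gives values to the sources, and hence to all gates.
Let $\|g\|^b$ be the set of words of $\Omega$ that give $g$ the value $b$.
These sets satisfy the gate inclusions.
Moreover, by induction on gates:
\begin{itemize}
\item[$(*)$] if the gate inclusions hold and $G_g^b\cap\Omega\subseteq\|g\|^b$ for all sources $g$ and both values $b$, then the same holds for all gates.
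\end{itemize}

\begin{proposition}\label{succinct}
Given $n$ in unary and a circuit recognizing the challenges of a simple system $E$ with unknowns $\{0,1\}^n$, one can compute in polynomial time a simple system that is solvable iff $E$ is.
\end{proposition}
\begin{proof}
By Propositions~\ref{sound} and~\ref{complete}, we may consider $E^\sharp$.
We transform it in three steps.

\medskip\noindent\textbf{Grouping the challenges.}
Write $c=(X_cu_c,s_c,Y_cv_c)$ for $c\in C$.
A word has only one last letter, so the families \eqref{e4} and \eqref{e5} are equivalent to the following $O(n)$ inclusions, where $u,v$ range over $\{\varepsilon,0,1\}$:
\begin{gather*}
AC\subseteq A\cup\bigcup_vTv\{c:v_c=v\},\qquad N_{i,b}\,v\{c:v_c=v,\ Y_c[i]\neq b\}\subseteq A,\\
S_s\,u\{c:u_c=u,\ s_c=s\}\subseteq D\cup\bigcup_{i,b}N_{i,b}\,u\{c:X_c[i]\neq b\}.
\end{gather*}

\noindent\textbf{Returning to the alphabet $\Sigma$.}
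Write the letters of $\Gamma$ as bit strings of one length $m=O(n)$, and let
\[
h(b_1\cdots b_m)=11\,0b_1\,0b_2\cdots0b_m\,0.
\]
This is a code, since $11$ occurs only at the beginnings of codewords.
Replace each coefficient $F$ by $h(F)$.
We have $h(LF)=h(L)h(F)$ and $h^{-1}(L'h(F))=h^{-1}(L')F$.
By Lemma~\ref{closure}, $h$ and $h^{-1}$ therefore carry solutions to solutions.
Each new coefficient other than $\{\varepsilon\}$ is a subset of some $\Sigma^\ell$ with $1\leq\ell=O(n)$.
A circuit recognizing it can be computed in polynomial time from the given circuit.

\medskip\noindent\textbf{Removing the circuits.}
For any unknown $X$, put $X^{(0)}=X$.
The inclusions
\[
X^{(i)}0\subseteq X^{(i+1)},\qquad X^{(i)}1\subseteq X^{(i+1)},\qquad X^{(i+1)}\subseteq X^{(i)}0\cup X^{(i)}1
\]
force $X^{(i)}=X\Sigma^i$, and we add them as needed.
Add also fresh unknowns $O,O_0,O_1$ with $O_b\subseteq Ob$.

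Consider a coefficient $F\subseteq\Sigma^\ell$ with $\ell\geq1$, and let $o$ be the output gate of its circuit.
Add the gate inclusions and, for the $i$-th source $g$, the inclusions $G_g^b\subseteq O_b^{(\ell-i)}$.
Replace an inclusion $XF\subseteq\rho$ by $X^{(\ell)}\subseteq G_o^0\cup\rho$.
Replace a term $YF$ on a right side by a fresh unknown $V$, with $V\subseteq Y^{(\ell)}$ and $V\subseteq G_o^1$.

Let $\Omega=\Sigma^*\Sigma^\ell$, the sources reading the last $\ell$ bits.
By $(*)$, every solution of the new system solves the old one.
Conversely, a solution of the old system extends by $O=\Sigma^*$, $O_b=\Sigma^*b$, $G_g^b=\|g\|^b$ and $V=YF$, all of which are star-free.
It remains to normalize, as in Section~\ref{sec:systems}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{compression}]
A system output within $2^k$ steps only uses unknowns numbered at most $2^k$.
Call \emph{candidates} the $2^{O(k)}$ inclusions of the two simple forms over these unknowns.
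Consider the machine that simulates $M$ on $z$ for $2^k$ steps and then writes one bit for each candidate, telling whether it occurs in the output.

The computation table of this machine gives a circuit whose sources have constant values, and which has a gate $g_\iota$ computing the bit of each candidate $\iota$.
This circuit is uniform in the usual sense~\cite[Section~20.1]{Papadimitriou}.
Its gates have names of length polynomial in $|M|+|z|+k$.
The type and the inputs of a gate, as well as the name of $g_\iota$, are computable in polynomial time.

Let $E^+$ consist of:
\begin{itemize}
\item the gate inclusions of this circuit;
\item $G_g^{1-b}\subseteq G_g^{1-b}0$ for each source $g$ of value $b$, which forces $G_g^{1-b}=\emptyset$;
\item $t\subseteq\rho\cup G_{g_\iota}^0$ for each candidate $\iota=(t\subseteq\rho)$.
\end{itemize}
Suppose that $M$ outputs $E$ in time.
By $(*)$ with $\Omega=\Sigma^*$, every solution of $E^+$ has $G_{g_\iota}^0=\emptyset$ for $\iota\in E$, and so it solves $E$.
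Conversely, a solution of $E$ extends to one of $E^+$: take $G_g^b=\Sigma^*$ if $g$ has value $b$, and $G_g^b=\emptyset$ otherwise.

Each inclusion of $E^+$ has at most three terms on its right side.
Normalize $E^+$, naming each fresh unknown after its inclusion and its place in the normalization.
The unknowns of the resulting system can be named by strings of one polynomial length $n$, with $I=0^n$.
Its challenges are recognizable in polynomial time.
Hence a circuit recognizing them can be computed in polynomial time, without writing $E^+$ down.
Let $K(M,z,k)$ be the system that Proposition~\ref{succinct} computes from this circuit.
\end{proof}

\section{About $\Alt_1+\lozenge\top$ and $\Alt_1$}

Recall that $\NN$ is the class of problems decided in time $2^{n^{O(1)}}$ by alternating machines with an existential phase followed by a universal phase.
The translation below into homomorphisms from de Bruijn graphs is that of van Gool, Marti and Sweering~\cite{vG}, and Lemma~\ref{good} is a variant of their criterion.
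For the complexity bound, we need a criterion that only mentions pairs of vertices and short words.

Let $\varphi$ be a formula of the next fragment.
Let $\Lambda$ be the set of valuations of its constants.
Let $V$ be the set of all sets of subformulas of $\varphi$ that contain $\varphi$, and let $\ast\in V$ be the set of all subformulas.
Draw an edge $\tau\xrightarrow{a}\tau'$ if $\tau'$ respects the Boolean connectives, agrees with $a$ on the constants, and contains a subformula $\square\psi$ exactly when $\psi\in\tau$.
A \emph{local map} is a function $f:\Lambda^d\to V$, for some $d\geq1$, such that $f(aw)\xrightarrow{b}f(wb)$ for all $a,b\in\Lambda$ and $w\in\Lambda^{d-1}$.

\begin{lemma}\label{local}
The formula $\varphi$ is unifiable in $\Alt_1+\lozenge\top$ iff there is a local map.
It is unifiable in $\Alt_1$ iff there are $d\geq1$ and $g:\Lambda^*\to V$ such that $g(\varepsilon)=\ast$, $g(w)\xrightarrow{a}g(wa)$ for all $w,a$, and $g(w)$ depends only on the last $d$ letters of $w$ when $|w|\geq d$.
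\end{lemma}

Let $N=|V|^3+1$.
A nonempty set $H\subseteq V$ is \emph{good} if the following hold in the subgraph it induces.
\begin{enumerate}
\item[(i)] Every vertex has an $a$-successor for every $a\in\Lambda$.
\item[(ii)] Every pair of vertices is \emph{mergeable}.
The mergeable pairs form the least set that contains the diagonal and contains $(v,v')$ whenever, for every $a$, it contains a pair of $a$-successors of $v$ and $v'$.
\item[(iii)] For every word $u$ with $1\leq|u|<N$, some vertex has a closed path labelled $u$ and is reachable from every vertex by a path labelled by a power of $u$.
\end{enumerate}

\begin{lemma}\label{good}
The image of a local map is good.
Conversely, if $H$ is good, then there are an automaton over $\Lambda$, a surjection $\pi$ from its states onto $H$ and $d\geq1$ such that $\pi(q)\xrightarrow{a}\pi(q\cdot a)$ for all $q,a$, and $q\cdot w$ does not depend on $q$ when $|w|\geq d$.
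\end{lemma}

\begin{proposition}\label{alt}
With no bound on the numbers of variables and constants, unification with constants is $\NN$-complete in $\Alt_1+\lozenge\top$ and in $\Alt_1$.
\end{proposition}
\begin{proof}
\textbf{Upper bound.}
By Lemmas~\ref{local} and~\ref{good}, $\varphi$ is unifiable in $\Alt_1+\lozenge\top$ iff a good set exists, the local map being $w\mapsto\pi(q\cdot w)$.

Let the \emph{attractor} of $H$ be the least superset of $H$ that contains a vertex whenever it contains an $a$-successor of that vertex for every $a$.
Then $\varphi$ is unifiable in $\Alt_1$ iff $\ast$ is in the attractor of a good set.
Indeed, given $g$ as in Lemma~\ref{local}, take $H=g(\Lambda^d)$.
Conversely, define $g$ by moving from $\ast$ into $H$ in at most $|V|$ steps and then following the automaton of Lemma~\ref{good}.

Both $V$ and $\Lambda$ have at most exponential size.
An alternating machine guesses $H$ and checks (i), (ii) and, for $\Alt_1$, the attractor condition.
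It then chooses $u$ universally and checks (iii) for $u$.
All this takes exponential time.

\medskip\noindent\textbf{Lower bound.}
Let $m=2^n$ with $n\geq1$.
Suppose that a circuit recognizes a set $\mathcal{T}$ of conjunctions of three literals over Boolean variables $\alpha_i,\beta_i$ $(i<m)$.
It is $\NN$-hard to decide whether
\begin{equation}\label{qbf}
\exists\alpha\,\forall\beta\ \bigvee\mathcal{T}.
\end{equation}
To see this, take the uniform circuit that simulates an alternating machine from its existential and universal choices.
Include the values of its gates among the $\beta_i$, and let the conjunctions say that some gate has a wrong value or that the output is $1$.

Use $n+2$ constants to code a letter consisting of a kind (\emph{data} or \emph{test}), an index $i<m$ and a bit.
Use variables to code a label $(t,c,y)$, where $t\in\mathcal{T}\cup\{\mathtt{nil}\}$, $c\in\{0,\ldots,m-1\}\times\{0,1\}$ and $y\in\{0,1\}$.
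Further variables hold the gate values that certify $t\in\mathcal{T}$.
Positions of a word are points of a chain, the previous position being the successor point.
We impose the following rules, where $(t,c,y)$ is the previous label and $(t',c',y')$ the current one.
\begin{enumerate}
\item At a data letter with index $i$ and bit $b$, all literals of $t'$ on $\beta_i$ are true for $\beta_i=b$.
\item Between data letters with indices $i-1$ and $i$, we have $t'\in\{t,\mathtt{nil}\}$ and $c'=c$.
\item Between data letters with indices $m-1$ and $0$, if $t=\mathtt{nil}$ then $c'\neq c$.
\item At a test letter with index $i$, all literals of $t$ on $\alpha_i$ are true for $\alpha_i=y'$.
\item Between two test letters with the same index, $y'=y$.
\end{enumerate}
Here $\mathtt{nil}$ has no literals, and rules 2--5 are guarded by $\lozenge\top$.
The rules are expressed by a formula $\varphi$ of polynomial size.

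Suppose that $\varphi$ is unifiable in $\Alt_1+\lozenge\top$.
A unifier gives a labelling that obeys the rules and depends on the last $d$ letters only, for some $d$.
Let $\alpha_i$ be the value of $y$ after $d$ copies of the test letter with index $i$ and bit $0$.
Given $\beta$, repeat many times the word of data letters $(0,\beta_0)\cdots(m-1,\beta_{m-1})$.
The labels become $m$-periodic, so $c$ is constant by rule~2.
By rules 3 and~2, one conjunction $t\in\mathcal{T}$ labels a whole period.
By rule~1, its literals on $\beta$ are true.
Appending $d$ copies of the test letter with index $i$ and bit $0$, we see from rules 4 and~5 that its literals on $\alpha_i$ are true.
Hence \eqref{qbf} holds.

Conversely, let $\alpha$ witness \eqref{qbf}, and choose a true conjunction $t(\beta)$ for each $\beta$.
At a test letter with index $i$, take $t=\mathtt{nil}$, $c=(0,0)$ and $y=\alpha_i$.
At a position $s$ holding a data letter with index $i$, let $\beta$ consist of the $m$ bits just before position $s-i$, and let $\beta^-$ consist of the $m$ bits before those.
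Missing bits count as $0$.
Take $y=0$.
Take $t=t(\beta)$ if the bits at positions $s-i,\ldots,s$ are $\beta_0,\ldots,\beta_i$, and $t=\mathtt{nil}$ otherwise.
Following Cole and Vishkin~\cite{CV}, take $c=(h,\beta_h)$, where $h$ is the first index at which $\beta$ and $\beta^-$ differ, or $0$ if they are equal.

Rules 1, 2, 4 and 5 are immediate.
In rule~3, let $\beta'$ be the word used at the current position, whose predecessor $(\beta')^-$ is $\beta$.
Then $t=\mathtt{nil}$ means $\beta'\neq\beta$.
So $c'=(h',\beta'_{h'})$ with $\beta'_{h'}\neq\beta_{h'}$, and this differs from $c=(h,\beta_h)$.
The labelling depends on at most the last $3m$ letters, so it is expressed by formulas.
Hence $\varphi$ is unifiable in $\Alt_1$, and so also in $\Alt_1+\lozenge\top$.
\end{proof}

\section{Conclusion}

We have answered Question~8 of~\cite{BGRT}: unification with constants is r.e.-complete in $\LTL$, and it is $\NN$-complete in $\Alt_1+\lozenge\top$.
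The following questions are left open.
\begin{enumerate}
\item Is unification with constants decidable in the fragment of $\LTL$ built with $\nx$ and $\mathsf{F}$, when unifiers must also lie in that fragment?
\item Is it decidable in the linear-time $\mu$-calculus?
All regular languages are available there, so the proof of Proposition~\ref{sound} does not apply.
\item Is it decidable in $\LTL_{\un}$ with a single constant?
\item What is its complexity in $\Alt_1$ and $\Alt_1+\lozenge\top$ for a fixed positive number of constants?
\end{enumerate}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{closure}]
Take a first-order sentence defining $L$.
A nonempty word is in $h(\Delta^*)$ iff it begins with a codeword and every occurrence of a codeword either ends the word or is followed by a codeword.
This condition is first-order.
To define $h(L)$, add to it the sentence for $L$, with quantifiers restricted to the positions where a codeword begins, and with ``the letter is $a$'' read as ``$h(a)$ begins here''.

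For each $a$, the condition ``the prefix ending at this position is in $\kappa^{-1}(a)$'' is first-order.
To define $\hat\kappa^{-1}(L)$, use these conditions as letter predicates, and restrict quantifiers to the positions where $\kappa$ does not take the value $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{betting}]
Call an \emph{$r$-automaton} a counter-free automaton with a function $y:Q\to\mathbb{Z}_2$ and sets $B(q)\subseteq J$ of size at most $r$, such that $y(q\cdot j)=y(q)+1$ for $j\notin B(q)$.
If $2^k\geq|J|$, the automaton with one state and $B(q)=J$ is a $2^k$-automaton.
From a $1$-automaton we get the result by choosing $\bet(q)$ with $B(q)\subseteq\{\bet(q)\}$.
So it suffices to turn a $2r$-automaton into an $r$-automaton.

Split each $B(q)$ into disjoint sets $B_0(q),B_1(q)$ of size at most $r$.
On $Q\times\mathbb{Z}_2$, put $y'(q,i)=y(q)+i$, $B'(q,i)=B_i(q)$ and
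\[
(q,i)\cdot j=
\begin{cases}
(q\cdot j,\ i)&\text{if }j\notin B(q),\\
(q\cdot j,\ y(q)+y(q\cdot j)+s)&\text{if }j\in B_s(q).
\end{cases}
\]
Let $j\notin B_i(q)$.
In the first case, the new value of $y'$ is $y(q)+1+i$.
In the second case it is $y(q)+s$, and $s=i+1$.
In both cases it equals $y'(q,i)+1$.

Let $m$ witness that the old automaton is counter-free.
After $v^m$ has been read, the first component is fixed by $v$.
From then on, $v$ acts on the second component by one fixed composition of identities and constant maps.
This is an identity or a constant map, so $(q,i)\cdot v^{m+1}=(q,i)\cdot v^{m+2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
A nonempty word $a_1\cdots a_s$ describes the chain $s\to\cdots\to1$, in which point $i$ has valuation $a_i$.
Formulas are evaluated at $s$.
Given a unifier $\sigma$ in $\Alt_1$ using only the constants of $\varphi$, let $g(w)$ be the set of subformulas $\psi$ such that $\sigma(\psi)$ holds in $w$, and let $g(\varepsilon)=\ast$.
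Any $d$ above the modal depth of $\sigma(\varphi)$ will do.

Conversely, given $g$, the condition $x\in g(w)$ is expressed by a formula $\sigma(x)$.
It is a disjunction of descriptions of short chains and of words of $d$ last letters.
By induction on a subformula $\psi$, $\sigma(\psi)$ holds in $w$ iff $\psi\in g(w)$.
So $\sigma$ is a unifier.

For $\Alt_1+\lozenge\top$, argue in the same way with left-infinite words, which describe the models over $\N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{good}]
Let $f:\Lambda^d\to V$ be a local map.
Its image satisfies (i).
Two paths that follow $f$ meet after $d$ letters, which gives (ii).
For (iii), take the value of $f$ on the last $d$ letters of $u^d$.

Conversely, let $H$ be good.
We prepare three tools.

\medskip\noindent\textbf{Merging.}
Place a token on every vertex of $H$, and move the tokens as letters arrive.
By (ii), two given tokens can be brought together in at most $|H|^2$ steps, whatever the letters.
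By (i), the other tokens can move meanwhile, and tokens that have met can stay together.
So all tokens can be brought together within $N$ steps.
This gives functions $\mu_v:\Lambda^{\leq N}\to H$, for $v\in H$, such that $\mu_v(\varepsilon)=v$, $\mu_v(z)\xrightarrow{a}\mu_v(za)$, and $\mu_v(z)$ does not depend on $v$ when $|z|=N$.

\medskip\noindent\textbf{Pursuit.}
We use the theorem of Fine and Wilf: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.
For each rotation class of primitive words of length below $N$, fix a representative $u$ and a closed path labelled $u$ as in (iii).
A word of length $2N$ with a period below $N$ determines such a $u$ and a phase in $u$, and hence a \emph{target} vertex on that path.
If the input continues with the same period, then by (i) and (iii) a token can catch the target from any vertex.
A shortest route takes at most $N|H|$ steps.

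The \emph{pursuit move} is defined as follows.
If the last $2N$ letters have a period below $N$ and the new letter continues it, take a fixed first step of a shortest such route, or follow the target if already on it.
Otherwise, move to a fixed successor in $H$.

\medskip\noindent\textbf{Marks.}
Krieger's marker lemma~\cite[Lemma~10.1.8]{LM} gives a number $\rho$ and a rule selecting positions $t$ of any $w\in\Lambda^{\mathbb{Z}}$, depending only on $w_{[t-\rho,t+\rho]}$, with two properties.
Selected positions are at least $N$ apart.
If no position at distance less than $N$ from $t$ is selected, then $w_{[t-N,t+N]}$ has a period below $N$.

Call $t$ \emph{marked} if $t-\rho$ is selected.
This depends only on the last $2\rho+1$ letters.
If $s'-s\geq2N$ and $[s,s']$ contains no marked position, then all factors of length $2N+1$ of $w_{[s-\rho,s'-\rho]}$ have a period below $N$.
By the theorem of Fine and Wilf, consecutive factors have the same least period.
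So the whole word $w_{[s-\rho,s'-\rho]}$ has a period below $N$.

\medskip\noindent\textbf{The automaton.}
A state records the last $e=\max\{2N,2\rho+1\}$ letters and a current vertex, which is its image under $\pi$.
At each marked position, the automaton starts following $\mu_v$ from its current vertex $v$, and does so for $N$ steps.
During these steps it also records $v$ and the letters read.
At all other times it makes the pursuit move.

Run the automaton from two states on the same word.
From position $s=e$ on, both runs have the correct last letters.
Let $s'=s+2N+N|H|+\rho$.
If $[s,s']$ contains a marked position, both runs start merging there, and their states agree $N$ steps later.
Otherwise, both make pursuit moves on a periodic input from position $s+2N$ to position $s'-\rho$.
They are then both on the target, and their states agree.
Thus $d=s'+N$ is as required.
\end{proof}

\end{document}
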